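# Computing Exact Local Minimizers of ρ-Margin Loss SVM on Perturbed Data in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the cost of computing a d(irectional)-stationary point, equivalently a local minimizer, of the SVM with ρ-margin loss. Tian and So [2022] reach such a point in the limit when the data matrix is surjective, which allows at most $d+1$ samples in dimension $d$. We give a finite algorithm for any number of samples in any dimension. Suppose that arbitrary bounded features are perturbed by Gaussian noise of standard deviation $\sigma\le1$. With probability $1-\delta$, the algorithm returns an exact local minimizer whose value exceeds that of a prescribed starting point by at most $\varepsilon$. It solves a number of convex quadratic programs that is linear in $1/\sigma$ and polynomial in the problem size, the model parameters and their inverses, $1/\varepsilon$, and $1/\delta$. The result extends to ridge-regularized linear models with Lipschitz piecewise convex losses whose convex and concave breakpoints are separated, provided that the start beats every constant predictor by $\varepsilon$. This last condition cannot be dropped unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The same method computes $\varepsilon$-d-stationary points of two-layer ReLU networks with smooth losses and weight decay on perturbed inputs. The polynomials have high degree.

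## 1 INTRODUCTION

Many robust learning models combine convex and concave breakpoints in one loss. The concave ones destroy Clarke regularity, so the usual stationarity conditions accept points from which the objective decreases at a linear rate. Several algorithms now exclude such points in the limit. Much less is known about the time needed to reach a point with no descent direction.

Our main example is the ρ-margin loss SVM, whose objective comes from the margin bound for linear classifiers [Mohri et al., 2018]. Given a matrix $X\in\mathbb R^{n\times d}$ with rows $x_i^\top$ and labels $y_i\in\{\pm1\}$, it reads

$$\min_{w=(\theta,b)}\ F(X,w):=\frac c2\|\theta\|^2+\sum_{i=1}^n\phi_\rho\big(y_i(x_i^\top\theta+b)\big),\tag{1.1}$$

where $c,\rho>0$ and $\phi_\rho(t)=\min\{1,\max\{0,1-t/\rho\}\}$. Global minimization is NP-hard [Maibing and Igel, 2015]. Tian and So [2022] showed that the d-stationary points of (1.1) are its local minimizers, and asked whether they can be computed efficiently. They treated linearly independent vectors $(x_i,1)$ and left the general case open.

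The question needs one qualification. The constant classifiers $(0,\pm2\rho)$ are local minimizers for every data set, because all losses are flat around them. A useful algorithm must also keep the quality of a given classifier. We therefore ask:

> *For arbitrary $n$ and $d$, can we find in polynomial time an exact local minimizer that is essentially as good as a given starting point?*

We show that we can in the smoothed model of Spielman and Teng [2004], where an adversary chooses the data and the features then receive a small random perturbation.

### 1.1 Prior Arts

The standard method for (1.1) is the DC algorithm (DCA) [Collobert et al., 2006], which guarantees DC-criticality. Enhanced versions [Pang et al., 2017, Cui et al., 2018] attain d-stationarity, but may face exponentially many active pieces. Recent methods avoid enumerating the pieces by randomization [Feng and Yuan, 2026, Le Thi et al., 2026, Niu, 2026]. Greenstein and Hallak [2026] obtain d-stationary cluster points by adding one random trial step to any feasible method. To our knowledge, none of these works gives a polynomial bound for reaching an exact d-stationary point.

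Among splitting methods, the ADMM of Tian and So [2022] has a local linear rate under surjectivity, and Lin et al. [2026] prove KKT guarantees for ADMM under a subtransversality condition. Tian et al. [2022] give finite-time bounds for the weaker notion of near-approximate Clarke stationarity. For general piecewise affine functions, even testing stationarity is intractable [Tian and So, 2025]. For two-layer ReLU networks, Yun et al. [2019] test optimality at a given point.

Smoothed bounds for local search are known for $k$-means [Arthur et al., 2011] and Max-Cut [Etscheid and Röglin, 2017, Angel et al., 2017]. Their proofs take a union bound over short sequences of moves. We instead let the data move during the optimization. The homotopy of Suzumura et al. [2017] also follows a family of robust SVMs, but it deforms the loss deterministically.

**Table 1:** Methods for Problem (1.1).

| Method | Data | Guarantee | Total cost |
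|---|---|---|---|
| DCA | arbitrary | DC-critical | no polynomial bound known |
| Enhanced or randomized DCA | arbitrary | d-stationary cluster points | asymptotic |
| Semi-proximal ADMM | surjective | d-stationary limit | local linear rate |
| Algorithm 2 | perturbed, any $n,d$ | exact local minimizer, with probability $1-\delta$ | polynomial |

### 1.2 Contributions

In all our results, only the features are random. The loss, labels, and regularizer are left unchanged, and the output is stationary for the input instance itself.

- We compute an exact local minimizer of (1.1), at most $\varepsilon$ worse than a prescribed start, in smoothed polynomial time (Theorem 3.2). It is certified to be optimal on a ball of inverse polynomial radius.
- We prove the same bound on the number of convex subproblems for a class of regularized linear models with piecewise convex losses, when the start beats the constant predictors by $\varepsilon$ (Theorem 3.1). Without that condition, the task stays hard under noise (Proposition 4.1).
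- We compute $\varepsilon$-d-stationary points of two-layer ReLU networks with smooth losses and weight decay, using polynomially many convex quadratic programs (Theorem 3.3).

**Notations.** We write $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for entrywise norms. We put $t_+=\max\{t,0\}$ and $z_i=(x_i,1)$. The score of sample $i$ is $u_i(X,w)=x_i^\top\theta+b$. Decorations of $w$ carry over to $\theta$ and $b$. Total variation distance is $d_{\rm TV}$, and QP stands for quadratic program.

## 2 PRELIMINARIES

### 2.1 Piecewise Convex Models

We consider objectives

$$F(X,w)=r(w)+\sum_{i=1}^n\ell_i\big(u_i(X,w)\big),\qquad \ell_i(t)=h_i(t)-\sum_{\tau\in T_i}a_{i\tau}|t-\tau|,\tag{2.1}$$

where $h_i:\mathbb R\to\mathbb R$ is convex and $T_i$ is a finite set of *concave breakpoints*.

**Definition 2.1** ($M$-model). *Let $M\ge1$. The function (2.1) is an $M$-model if the following hold.*

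*(a) $n,d,|T_i|\le M$, every $a_{i\tau}\ge1/M$, and every $\ell_i$ is $M$-Lipschitz.*

*(b) For every $\tau\in T_i$, the function $h_i$ has an $M$-Lipschitz derivative on $(\tau-1/M,\tau+1/M)$.*

*(c) One of two conditions holds:*

- *(c1) $r$ is finite and $(1/M)$-strongly convex;*
- *(c2) $r(w)=\frac c2\|\theta\|^2$ with $1/M\le c\le M$, the $\ell_i$ are nonnegative and piecewise linear with at most $M$ pieces, and all their slopes are integer multiples of one number $\kappa\ge1/M$.*

Condition (b) separates convex breakpoints from concave ones. Condition (c2) allows an unpenalized intercept. An $M$-model is an $N$-model for every $N\ge M$.

Problem (1.1) is an $M$-model with $M=\max\{3,n,d,c,1/c,2\rho,1/\rho\}$, since

$$\phi_\rho(y_it)=\Big(1-\frac{y_it}{2\rho}+\frac{(y_it-\rho)_+}{\rho}\Big)-\frac{|t|}{2\rho}.$$

Other admissible losses include the capped absolute loss, the truncated squared and logistic losses, the transductive SVM loss $(1-|t|)_+$, and the censored regression loss $|y-t_+|$.

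### 2.2 Stationarity and Certificates

A point $w$ is *$\varepsilon$-d-stationary* for $f$ if $f'(w;p)\ge-\varepsilon\|p\|$ for all $p$. It is *d-stationary* if this holds with $\varepsilon=0$.

A *pattern* $s$ assigns a sign $s_{i\tau}$ to each concave breakpoint. Let $G_s(X,w)$ be (2.1) with each $|t-\tau|$ replaced by $s_{i\tau}(t-\tau)$. Then $G_s(X,\cdot)$ is convex, and

$$G_s(X,w)-F(X,w)=2\sum_{i,\tau}a_{i\tau}\big(-s_{i\tau}(u_i(X,w)-\tau)\big)_+\ge0.\tag{2.2}$$

**Definition 2.2** (certificate). *For $\gamma>0$, a pair $(s,w)$ is a $\gamma$-certificate for $X$ if $w$ minimizes $G_s(X,\cdot)$ and $s_{i\tau}(u_i(X,w)-\tau)\ge\gamma$ for all $i$ and $\tau\in T_i$.*

In that case $F=G_s$ on the ball of radius $\gamma/\max_i\|z_i\|$ around $w$. Thus $w$ minimizes $F(X,\cdot)$ on this ball, and is in particular d-stationary.

The DCA step $(s,w^+)=\mathrm{Step}(X,w)$ sets $s_{i\tau}=\operatorname{sign}(u_i(X,w)-\tau)$, with $\operatorname{sign}0=1$. It then takes the minimizer $w^+$ of $G_s(X,\cdot)$ nearest to $w$. Minimizers exist under (c1) by strong convexity, and under (c2) because the subproblem is a convex QP that is bounded below. We have

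$$F(X,w^+)\le G_s(X,w^+)\le G_s(X,w)=F(X,w).\tag{2.3}$$

### 2.3 The Noise Model

**Definition 2.3** (diffuse data). *A random matrix $X$ is $\sigma$-diffuse if $d_{\rm TV}(X,X+S)\le\|S\|_1/\sigma$ for every fixed matrix $S$.*

This holds for any fixed matrix plus independent $\mathcal N(0,\sigma^2)$ entries, or plus independent entries uniform on intervals of length $\sigma$. It also holds for independent rows whose densities $p_i$ satisfy $\int|\partial_jp_i|\le2/\sigma$ for all $j$. Labels are fixed throughout. Our algorithm uses $\sigma$, but does not know the distribution of $X$.

## 3 MAIN RESULTS

### 3.1 Algorithm: DCA Along a Random Path of Data Sets

DCA can make very little progress when scores lie close to concave breakpoints. Moving the data turns this closeness into a gain. If a score sits at a concave breakpoint and moves by $\pm\eta$, the expected loss falls by order $\eta$. A random walk of $L$ such steps travels only about $\eta\sqrt L$, so it cannot collect this gain at most of its steps unless the classifier really improves.

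Two obstacles stand between this observation and an algorithm.

- The same features also determine the convex breakpoints, where a random move raises the expected loss by order $\eta$. Reoptimizing need not remove the increase, as $\min_b(|b+\zeta_1|+|b+\zeta_2|)=|\zeta_1-\zeta_2|$ shows. It can cancel the entire gain. We therefore move only the rows near concave breakpoints.
- The walk must end at the input, and the input must look like a typical point of the walk. But the choice of rows depends on the current classifier, which depends on the input. We break this dependence by choosing the classifier from a blurred copy of the data. All searches but the last are rehearsed on simulated data.

Let $N\ge32$ be a power of two, and let $\eta$ be the largest power of two not exceeding $\min\{N^{-100},\sigma N^{-18}\}$. Set

$$L=N^{24},\qquad \nu=N^{15}\eta,\qquad \Delta=N^{19}\eta,\qquad \gamma=\frac{\eta}{4N^2},\qquad K=\frac{N^2}{\Delta}.\tag{3.1}$$

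Let $\mathcal U$ be the law of an $n\times d$ matrix with independent entries uniform on $\eta\mathbb Z\cap[-\nu,\nu]$.

---

**Algorithm 1** $\mathrm{Probe}(\tilde X,Y,\bar w)$

**Input:** blurred data $\tilde X$, target data $Y$, center $\bar w$.

1. Let $J$ be the set of $i$ such that $|u_i(\tilde X,\bar w)-\tau|\le1/(2N)$ for some $\tau\in T_i$.
2. Draw $\Xi_1,\dots,\Xi_L$ with independent uniform $\pm\eta$ entries in the rows of $J$ and zeros elsewhere. Put $B_k=\Xi_1+\dots+\Xi_k$ and $B_0=0$.
3. Draw $l$ uniformly from $\{0,\dots,L-1\}$. Put $Y_k=Y-B_l+B_k$ and $w_{-1}=\bar w$.
4. For $k=0,\dots,l$, compute $(s_k,w_k)=\mathrm{Step}(Y_k,w_{k-1})$. If $F(\tilde X,w_k)\le F(\tilde X,\bar w)-\Delta$, return PROGRESS with $w_k$.
5. If $(s_l,w_l)$ is a $\gamma$-certificate for $Y_l=Y$, return SUCCESS with $w_l$. Otherwise return FAIL.

---

**Algorithm 2** Rehearsed DCA

**Input:** data $X$ and an initialization map $\mathrm{Init}$.

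1. Draw $U\sim\mathcal U$. Put $\tilde X=X-U$ and $\bar w=w^0=\mathrm{Init}(\tilde X)$.
2. Draw $K'$ uniformly from $\{0,\dots,K-1\}$.
3. Repeat $K'$ times: draw a fresh $U'\sim\mathcal U$ and call $\mathrm{Probe}(\tilde X,\tilde X+U',\bar w)$. On PROGRESS, replace $\bar w$ by the returned point.
4. Call $\mathrm{Probe}(\tilde X,X,\bar w)$. On SUCCESS, output the returned point. Otherwise report failure.

---

A constant map $\mathrm{Init}$ gives a prescribed start. Any other measurable map is allowed, such as a training heuristic run on the blurred data.

### 3.2 Complexity Analysis

Let $F_0=\inf_bF(X,(0,b))$ be the best value of a constant predictor. It does not depend on $X$.

**Theorem 3.1.** *Let $F$ be an $M$-model with $\ell_i\ge0$ and $\ell_i(0)\le M$. Assume that either $r(w)=\frac c2\|w\|^2$ with $c\ge1/M$, or (c2) holds. Let $X$ be $\sigma$-diffuse, let $R\ge1$ and $\varepsilon,\delta\in(0,1]$, and let $N$ be the least power of two with*

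$$N\ge\max\{32,\ 3/\delta,\ 2M^3(R+1)/\varepsilon\}.$$

*Then Algorithm 2 has the following properties.*

- *It performs at most $2(N^{107}+N^{25}/\sigma)$ DCA steps.*
- *Any point it outputs has a $\gamma$-certificate for $X$, and so is an exact local minimizer of $F(X,\cdot)$.*
- *Outside an event of probability at most $\delta$, if $\|X\|_\infty\le R$ and $F(X,w^0)\le F_0-\varepsilon$, then it outputs a point $w$ with $F(X,w)\le F(X,w^0)+\varepsilon$.*

Probabilities refer to both the data and the algorithm. For the SVM, the condition on the start disappears.

**Theorem 3.2** (ρ-margin loss SVM). *Fix any $n,d$, any labels, any $\bar X$ with $\|\bar X\|_\infty\le1$, and any $w^0$. Let $\sigma,\varepsilon,\delta\in(0,1]$ and $X=\bar X+\sigma\Gamma$, where $\Gamma$ has independent standard Gaussian entries. There is an algorithm that solves*

$$\operatorname{poly}(n,d,c,1/c,\rho,1/\rho,1/\varepsilon,1/\delta)\,/\,\sigma$$

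*convex QPs and, with probability at least $1-\delta$, returns an exact local minimizer $w$ of (1.1) with $F(X,w)\le F(X,w^0)+\varepsilon$. This point minimizes $F(X,\cdot)$ on a ball of radius $\sigma/\mathrm{poly}$.*

*The same holds when $X$ is rounded to a dyadic grid of mesh at most $\eta$. If $c,\rho,w^0$ are rational, the running time is then polynomial in the parameters above, $1/\sigma$, and the bit length of the input.*

Our last result concerns networks with $m$ hidden units and parameters $\omega=(v_j,w_j)_{j\le m}$, where $v_j\in\mathbb R$. The objective is

$$\mathcal L(X,\omega)=\frac c2\|\omega\|^2+\sum_{i=1}^n\psi_i\Big(\sum_{j=1}^mv_j\,u_i(X,w_j)_+\Big).$$

**Theorem 3.3** (two-layer ReLU networks). *Suppose that $n,d,m,c,1/c\le M$, and that each $\psi_i$ is nonnegative, has an $M$-Lipschitz derivative, and satisfies $\psi_i(0)\le M$. Fix $\omega^0$ with $\|\omega^0\|\le M$. Let $X$ be $\sigma$-diffuse, $R\ge1$, and $\varepsilon,\delta\in(0,1]$.*

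*There is an algorithm that uses $\operatorname{poly}(M,R,1/\varepsilon,1/\delta)(1+1/\sigma)$ convex QPs, real operations, and evaluations of $\psi_i$ and $\psi_i'$. With probability at least $1-\delta-\mathbb P(\|X\|_\infty>R)$, it returns $\omega$ such that*

$$\mathcal L(X,\omega)\le\mathcal L(X,\omega^0)+\varepsilon\qquad\text{and}\qquad\mathcal L'(X,\omega;p)\ge-\varepsilon\|p\|\quad\text{for all }p.$$

The last inequality holds at the returned point itself, for the true directional derivative in $\omega$.

## 4 DISCUSSION

### 4.1 Comparison with the Convex SVM

Let $F_{\rm hinge}\ge F$ be (1.1) with the loss $(1-t/\rho)_+$. Theorem 3.2 remains valid, with the same proof, when $w^0$ minimizes $F_{\rm hinge}(\tilde X,\cdot)$. The hinge minimizers for $X$ and for $\tilde X$ satisfy $\|\theta\|\le N$. Applying (A.1) below twice gives $F(X,w^0)\le\min F_{\rm hinge}(X,\cdot)+2N^{19}\eta$. Hence the output is an exact local minimizer whose value is at most the optimal hinge value plus $2\varepsilon$.

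### 4.2 Proximal Stationarity

Tian and So [2022] noted that no efficient method was known for the P-stationary points of Wang et al. [2021]. Our output is such a point.

Indeed, let $q_i=y_iu_i(X,w)$. The certificate gives $|q_i|\ge\gamma$. It also gives subgradients $\lambda_i\in[-1/\rho,0]$ of the convex pieces at $q_i$ with $(c\theta,0)+\sum_i\lambda_iy_iz_i=0$. For every $t$,

$$\phi_\rho(t)\ge\phi_\rho(q_i)+\lambda_i(t-q_i)-\frac{(t-q_i)^2}{\rho\gamma}.$$

When $t$ and $q_i$ have the same sign, this follows from convexity. Otherwise $|t-q_i|\ge\gamma$, and it follows because all slopes lie in $[-1/\rho,0]$. Thus $q_i\in\operatorname{Prox}_{\alpha\phi_\rho}(q_i+\alpha\lambda_i)$ for all $0<\alpha\le\rho\gamma/2$.

### 4.3 On the Starting Point

Feature noise has no effect on the scores at $\theta=0$. For general losses, this leaves a real obstruction.

**Proposition 4.1.** *There are models as in Theorem 3.1, with $r(w)=\frac12\|w\|^2$, piecewise linear losses, Gaussian perturbed data, and $M,1/\sigma$ polynomial in $d$, that have the following property. If a randomized polynomial-time algorithm finds, with probability at least $0.9$, a local minimizer with $F(X,w)\le F(X,0)+1$, then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

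The proof is in Appendix D. It is a noise-tolerant form of known hardness arguments for detecting descent at a vertex [Nesterov, 2013, Tian and So, 2025, Froese et al., 2025]. Soltanalian [2026] proves a related smoothed hardness result for network verification.

## 5 PROOF SKETCH

The proof rests on three lemmas, which are proved in Appendix A. In the first two, $F$ is an $N$-model, $\|\tilde X\|_\infty\le N$, and $\|\bar\theta\|\le N$. We put $\mathcal Y=\{Y:\|Y-\tilde X\|_\infty\le2L\eta\}$.

### 5.1 Confinement

Until it makes progress, a probe stays close to its center. The moving rows then never meet a convex breakpoint, and the other rows never meet a concave one.

**Lemma 5.1** (confinement). *Let $k<L$, and let $Y_0,\dots,Y_k\in\mathcal Y$ satisfy $\|Y_j-Y_{j-1}\|_\infty\le\eta$. Put $w_{-1}=\bar w$ and $(s_j,w_j)=\mathrm{Step}(Y_j,w_{j-1})$. Suppose that $F(\tilde X,w_j)>F(\tilde X,\bar w)-\Delta$ for all $j\le k$. Then:*

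*(a) $\|w_j-\bar w\|\le N^{-4}$ for $-1\le j\le k$;*

*(b) $F(Y_k,w_k)\le F(\tilde X,\bar w)+4N^{28}\eta$;*

*(c) $|u_i(Y,w_j)-u_i(\tilde X,\bar w)|\le1/(4N)$ for all $i$, all $Y\in\mathcal Y$, and $-1\le j\le k$.*

### 5.2 Certificate or Progress

Next we bound the time spent near concave breakpoints. The estimate is a discrete analogue of bounding local time by Tanaka's formula [Revuz and Yor, 1999].

**Lemma 5.2** (probe). *Suppose also that $J=\emptyset$ or $\|\bar\theta\|\ge1/N$. If $U\sim\mathcal U$, then $\mathrm{Probe}(\tilde X,\tilde X+U,\bar w)$ returns FAIL with probability at most $1/N$.*

### 5.3 From Rehearsals to the Input

Few rehearsals can make progress, and the final call is almost indistinguishable from a rehearsal. Adding noise to limit adaptivity is familiar from adaptive data analysis [Dwork et al., 2015]. Stopping at a random iteration is familiar from stochastic optimization [Ghadimi and Lan, 2013].

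**Lemma 5.3** (rehearsal). *Let $\Psi(X,w)\ge0$. In Algorithm 2, replace Probe by any randomized procedure with the same three outcomes, whose PROGRESS points lower $\Psi(\tilde X,\cdot)$ by at least $\Delta$. Let $\mathcal A$ be a set of matrices such that, for every $\tilde X\in\mathcal A$:*

- *$\Psi(\tilde X,\mathrm{Init}(\tilde X))\le N$;*
- *from every center $\bar w$ with $\Psi(\tilde X,\bar w)\le\Psi(\tilde X,\mathrm{Init}(\tilde X))$, the procedure with target $\tilde X+U$, $U\sim\mathcal U$, returns FAIL with probability at most $\delta_1$.*

*If $nd\le N^2$ and $X$ is $\sigma$-diffuse, then*

$$\mathbb P(\tilde X\in\mathcal A\text{ and the final call does not return SUCCESS})\le\delta_1+2/N.$$

## 6 LIMITATIONS & REMARKS

A small perturbation of the features makes exact local minimization of the ρ-margin loss SVM tractable without any rank condition. Several restrictions remain.

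- The exponents are large, and we have not optimized them. We make no claim of practical efficiency, and no claim about ordinary DCA on fixed data.
- The cost is polynomial in $1/\delta$, as in the notion of smoothed complexity of Beier and Vöcking [2006]. We do not prove a polynomial bound on the expected time until success.
- The start must be prescribed or computed from the blurred data. A start chosen adversarially after seeing the exact input is not covered.
- We use the ridge penalty to confine the iterates. Unregularized models and deeper networks are not covered.

# Supplementary Material

## A Technical Lemmas

In an $N$-model, the Lipschitz bound on the losses gives

$$|F(X,w)-F(X',w)|\le N\|\theta\|\,\|X-X'\|_1.\tag{A.1}$$

**Lemma A.1** (short steps). *Let $F$ be an $N$-model with $N\ge32$, and let $\|Y\|_\infty\le2N$ and $\|\theta\|\le2N$. Put $(s,w^+)=\mathrm{Step}(Y,w)$ and $g=F(Y,w)-G_s(Y,w^+)$. Then $\|\theta^+-\theta\|\le\sqrt{2Ng}$. If $g\le1$, then also $\|w^+-w\|\le N^7\sqrt g$.*

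*Proof.* By (2.3), $g$ is the optimality gap of $w$ for $G_s(Y,\cdot)$. Under (c1), both claims follow from strong convexity.

Assume (c2), and put $D=\|\theta^+-\theta\|$. Since $G_s-\frac c2\|\theta\|^2$ is convex and $w^+$ minimizes $G_s$, we have $cD^2/2\le g$. This proves the first claim, and gives $D\le N\sqrt g/4$.

Because $h_i$ is differentiable at $\tau\in T_i$, the slope of $\ell_i$ drops there by exactly $2a_{i\tau}$. So $2a_{i\tau}\in\kappa\mathbb Z$ and $2a_{i\tau}\le2N$. By (2.2), each loss term of $G_s$ has slopes in $\kappa\mathbb Z$, of absolute value at most $3N^2$.

The convex function $G_s(Y,(\theta^+,\cdot))$ therefore has slope at least $\kappa$ in absolute value outside its interval of minimizers. The point of that interval nearest to $b$ is $b^+$. The norms of the rows of $Y$ sum to at most $N^3$. Hence

$$\begin{aligned}\kappa|b-b^+|&\le g+G_s(Y,(\theta^+,b))-G_s(Y,(\theta,b))\\&\le g+c\|\theta\|D+\tfrac c2D^2+3N^5D\\&\le2g+(2N^2+3N^5)D.\end{aligned}$$

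For $g\le1$, we obtain $\|w^+-w\|\le(N/4+2N+N^4/2+3N^7/4)\sqrt g\le N^7\sqrt g$. □

**Proof of Lemma 5.1.** Write $\bar F=F(\tilde X,\bar w)$. Every $Y\in\mathcal Y$ satisfies $\|Y\|_\infty\le2N$ and $\|Y-\tilde X\|_1\le2N^{26}\eta$.

We show by induction on $j$ that $\|w_j-w_{j-1}\|\le N^{-28}$. Assume this for the earlier indices. Then $w_{-1},\dots,w_{j-1}$ are within $LN^{-28}=N^{-4}$ of $\bar w$, so their $\theta$-components have norm at most $2N$.

By (A.1), $F(Y_0,\bar w)\le\bar F+2N^{28}\eta$. Each later change of matrix raises the objective by at most $2N^4\eta$, and DCA steps do not raise it. Thus

$$F(Y_j,w_{j-1})\le\bar F+4N^{28}\eta.\tag{A.2}$$

Let $g=F(Y_j,w_{j-1})-G_{s_j}(Y_j,w_j)$. Lemma A.1 gives $\|\theta_j\|\le2N+\sqrt{2Ng}$. By (A.1) and the absence of progress,

$$G_{s_j}(Y_j,w_j)\ge F(Y_j,w_j)\ge\bar F-\Delta-2N^{27}\eta\,\big(2N+\sqrt{2Ng}\big).$$

Together with (A.2), this yields

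$$g\le9N^{28}\eta+2N^{27}\eta\sqrt{2Ng}\le9N^{28}\eta+\frac g2+4N^{55}\eta^2.$$

So $g\le N^{30}\eta\le1$. Lemma A.1 now gives $\|w_j-w_{j-1}\|\le N^{22}\sqrt\eta\le N^{-28}$, which completes the induction and proves (a).

Claim (b) follows from (A.2) and (2.3). For (c), the change in a score is at most $N^2\cdot N^{-4}+2N\cdot2N^{26}\eta\le1/(4N)$. □

**Proof of Lemma 5.2.** We proceed in three steps.

**Step 1 (reversing the walk).** For fixed $\tilde X$ and $\bar w$, the outcome is a function of $(Y_0,l,\Xi)$, where $Y_0=\tilde X+U-B_l$. Shifting $\mathcal U$ by a matrix $S$ with entries in $\eta\mathbb Z$ changes it by at most $\|S\|_1/(2\nu)$ in total variation. Condition on $(l,\Xi)$. We may then replace $Y_0$ by $\tilde X+U$, at a cost in probability of at most

$$\frac{\mathbb E\|B_l\|_1}{2\nu}\le\frac{N^2\eta\sqrt L}{2\nu}=\frac1{2N}.\tag{A.3}$$

From now on, $Y_k=\tilde X+U+B_k\in\mathcal Y$ for $0\le k\le L$. Define $(s_k,w_k)$ for all $k<L$. This sequence is independent of $l$, and is adapted to the filtration $\mathcal F_k$ generated by $U,\Xi_1,\dots,\Xi_k$.

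Let $k^*$ be the first index at which the progress test is met, with $k^*=L$ if there is none. Let $E_k$ be the event that $k<k^*$ and $(s_k,w_k)$ is not a $\gamma$-certificate for $Y_k$. The probability of FAIL is now $L^{-1}\sum_{k<L}\mathbb P(E_k)$.

**Step 2 (drift).** Put $\Phi_k=F(Y_k,w_{k-1})$. We claim that, on the event $k<k^*$,

$$\mathbb E[\Phi_{k+1}\mid\mathcal F_k]\le\Phi_k+2N^4\eta^2-\frac{\eta}{2N^3}\mathbf 1_{E_k}.\tag{A.4}$$

Condition on $\mathcal F_k$, and let $\zeta=\Xi_{k+1}\theta_k$ be the vector of score increments. It is symmetric and vanishes outside $J$. Also $\mathbb E\zeta_i^2\le4N^2\eta^2$.

For $i\in J$, Lemma 5.1(c) places both $u_i(Y_k,w_k)$ and $u_i(Y_{k+1},w_k)$ within $3/(4N)$ of one breakpoint in $T_i$. There $h_i'$ is $N$-Lipschitz, and the remaining terms of $G_{s_k}$ are affine in the data. Using (2.3), we get

$$\mathbb E\,G_{s_k}(Y_{k+1},w_k)\le G_{s_k}(Y_k,w_k)+\frac N2\sum_{i\in J}\mathbb E\zeta_i^2\le\Phi_k+2N^4\eta^2.\tag{A.5}$$

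Since $F\le G_{s_k}$, this proves (A.4) outside $E_k$.

On $E_k$, some pair $(i,\tau)$ satisfies $s\,(u_i(Y_k,w_k)-\tau)<\gamma$, where $s=(s_k)_{i\tau}$. This index $i$ belongs to $J$. Otherwise, Lemma 5.1(c) would put $u_i(Y_k,w_{k-1})$ and $u_i(Y_k,w_k)$ on the same side of $\tau$, at distance at least $1/(4N)>\gamma$.

In particular $J\ne\emptyset$, so $\|\bar\theta\|\ge1/N$ and $\|\theta_k\|\ge1/(2N)$. Conditioning on the sign that multiplies the largest coordinate of $\theta_k$, and applying Jensen's inequality, gives

$$\mathbb E|\zeta_i|\ge\eta\|\theta_k\|_\infty\ge\eta/N^2.$$

By (2.2) and symmetry,

$$\mathbb E\big[G_{s_k}(Y_{k+1},w_k)-\Phi_{k+1}\big]\ge2a_{i\tau}\,\mathbb E(-\gamma-s\zeta_i)_+\ge\frac2N\Big(\frac12\mathbb E|\zeta_i|-\gamma\Big)\ge\frac{\eta}{2N^3}.$$

Subtracting this from (A.5) proves (A.4).

**Step 3 (summation).** Summing (A.4) up to the stopping time $k^*$ gives

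$$\frac{\eta}{2N^3}\sum_{k<L}\mathbb P(E_k)\le\mathbb E[\Phi_0-\Phi_{k^*}]+2N^4\eta^2L.\tag{A.6}$$

We have $\|U\|_1\le N^{17}\eta$. The point $w_{k^*-1}$ has not met the progress test, and its $\theta$-component has norm at most $2N$. With $\bar F=F(\tilde X,\bar w)$, inequality (A.1) gives

$$\Phi_0\le\bar F+N^{19}\eta,\qquad\Phi_{k^*}\ge\bar F-\Delta-2N^{19}\eta-2N^2\|B_{k^*}\|_1.$$

Each entry of $B_{k^*}$ is a stopped martingale with second moment at most $L\eta^2$. Hence $\mathbb E\|B_{k^*}\|_1\le N^{14}\eta$, and the right side of (A.6) is at most $5N^{19}\eta$. It follows that

$$\frac1L\sum_{k<L}\mathbb P(E_k)\le\frac{10}{N^2}\le\frac1{2N}.$$

Adding (A.3) completes the proof. □

**Proof of Lemma 5.3.** Since $X=\tilde X+U$, the whole run is a function of $(\tilde X,U)$ and of independent random choices. Conditioning on $U$ and using diffuseness gives

$$d_{\rm TV}\big((X-U,U),(X,U)\big)\le\frac{N^2\nu}{\sigma}\le\frac1N.$$

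At this cost in probability, we may assume that $\tilde X$ and $U$ are independent.

Fix $\tilde X\in\mathcal A$. The target $\tilde X+U$ of the final call is now one more fresh sample. Consider a run of $K$ rehearsals. The final call of the algorithm has the same law as a uniformly chosen call of that run.

Since $\Psi\ge0$, at most $N/\Delta$ of these $K$ calls return PROGRESS. The final call therefore returns PROGRESS with probability at most $N/(K\Delta)=1/N$. All centers lie in the initial sublevel set, so it returns FAIL with probability at most $\delta_1$. Adding the three bounds proves the claim. □

## B Proofs of Theorems 3.1 and 3.2

**Proof of Theorem 3.1.** The number of DCA steps is at most $KL=N^7/\eta\le2(N^{107}+N^{25}/\sigma)$. Any output has a certificate by construction. It remains to prove the third claim.

Let

$$\mathcal A=\{\tilde X:\ \|\tilde X\|_\infty\le R+1,\ \ F(\tilde X,\mathrm{Init}(\tilde X))\le F_0-\varepsilon/2\}.$$

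We have $F_0\le M^2\le N$. For any data matrix, a point of value at most $F_0$ satisfies $\|\theta\|^2\le2M^3$, and hence $\|\theta\|\le N$.

Now let $\tilde X\in\mathcal A$ and $F(\tilde X,\bar w)\le F_0-\varepsilon/2$. Since $r(\bar w)\ge r(0,\bar b)$ and the losses are $M$-Lipschitz,

$$F_0-\frac\varepsilon2\ge F(\tilde X,\bar w)\ge F_0-M^3(R+1)\|\bar\theta\|.$$

Thus $\|\bar\theta\|\ge1/N$, and Lemma 5.2 applies at every such center. Lemma 5.3, with $\Psi=F$ and $\delta_1=1/N$, shows that

$$\mathbb P(\tilde X\in\mathcal A\text{ and there is no output})\le3/N\le\delta.$$

Suppose that this event does not occur, that $\|X\|_\infty\le R$, and that $F(X,w^0)\le F_0-\varepsilon$. Then $\|\theta^0\|\le N$, and (A.1) gives $F(\tilde X,w^0)\le F(X,w^0)+N^{19}\eta$. Hence $\tilde X\in\mathcal A$, and the algorithm outputs a point $w$.

The matrices of the final probe lie in $\mathcal Y$ and end at $X$. Lemma 5.1(b) yields

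$$F(X,w)\le F(\tilde X,w^0)+4N^{28}\eta\le F(X,w^0)+5N^{28}\eta\le F(X,w^0)+\varepsilon.\qquad\square$$

**Proof of Theorem 3.2.** Here $F_0$ is the size of the smaller class. It is attained at one of the points $(0,\pm2\rho)$. This point has a $\gamma$-certificate, because it minimizes every term of its convex majorant. If $F(X,w^0)>F_0-\varepsilon$, we return it.

Otherwise, we run Algorithm 2 with failure parameter $\delta/2$ and $R=2+\sqrt{2\ln(4nd/\delta)}$. The Gaussian tail bound gives $\mathbb P(\|X\|_\infty>R)\le\delta/2$, with or without rounding. Theorem 3.1 then gives the probability and the number of QPs, and Definition 2.2 gives the radius.

For rounded data, note that Lemma 5.3 uses diffuseness only for shifts with entries in $\eta\mathbb Z$. Rounding to a dyadic grid of mesh at most $\eta$ commutes with these shifts and cannot increase total variation distance. So the proof is unchanged.

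Finally, rational convex QPs can be solved exactly in polynomial time [Kozlov et al., 1980]. Each $\theta_k$ is determined by such a QP, whose coefficients depend only on $Y_k$, $s_k$, the labels, $c$, and $\rho$. Each $b_k$ is either $b_{k-1}$ or a breakpoint of the piecewise linear function $G_{s_k}(Y_k,(\theta_k,\cdot))$. Thus bit lengths do not accumulate over the iterations. □

## C Proof of Theorem 3.3

One sample can be near a convex breakpoint of one unit and a concave breakpoint of another. We therefore give each unit its own walk. All these walks end at the same target matrix.

**Step 1 (constants).** Let $\mathcal A=\{\tilde X:\|\tilde X\|_\infty\le R+1\}$. By weight decay, the sets $\{\omega:\mathcal L(\tilde X,\omega)\le\mathcal L(\tilde X,\omega^0)\}$ for $\tilde X\in\mathcal A$, together with their unit neighborhoods, lie in one ball $\mathcal B$ of radius polynomial in $M$ and $R$.

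Let $\pi_i(Y,\omega)$ be the derivative of $\psi_i$ at the network output for sample $i$. There is a number $P\ge M+R+2$, polynomial in $M$ and $R$, that bounds the following on $\{\|Y\|_\infty\le R+2\}\times\mathcal B$:

- the quantities $\|\omega\|$, $\|z_i\|$, $|\pi_i|$, and $\mathcal L$;
- the Lipschitz constants of $\mathcal L$, $\pi_i$, and $\nabla_v\mathcal L$ for the norm $\|Y\|_1+\|\omega\|$.

Put $\varepsilon_1=\varepsilon/(6P^7)$. Let $N$ be the least power of two with $N\ge\max\{32,\,P^2,\,2P/\varepsilon_1,\,(P+2)/\delta\}$, and use the parameters (3.1). Then $\Delta\le\varepsilon_1^2/(2P)$.

**Step 2 (the procedure).** Given $(\tilde X,Y,\omega)$, apply the first case that fits.

(i) If $\|\nabla_v\mathcal L(\tilde X,\omega)\|\ge\varepsilon_1$, move $v$ a distance $\varepsilon_1/P$ against this gradient. The objective on $\tilde X$ falls by at least $\varepsilon_1^2/(2P)$. Return PROGRESS.

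(ii) If $\big||v_j|-\|w_j\|\big|\ge\varepsilon_1$ for some $j$, rescale $v_j$ and $w_j$ to the common norm $\sqrt{|v_j|\|w_j\|}$. The network function is unchanged, and the penalty falls by $\frac c2(|v_j|-\|w_j\|)^2\ge\varepsilon_1^2/(2P)$. Return PROGRESS.

(iii) Otherwise, put $\alpha_{ij}=\pi_i(\tilde X,\omega)\,v_j$. For each $j$ with $|v_j|\ge3\varepsilon_1$, define

$$F_j(Y,w)=\frac c2\|w\|^2+\frac{P^6}2\|w-w_j\|^2+\sum_i\ell_{ij}\big(u_i(Y,w)\big),$$

where

$$\ell_{ij}(t)=\begin{cases}\alpha_{ij}\,t\,\mathbf 1\{u_i(\tilde X,w_j)>0\}&\text{if }-\varepsilon_1<\alpha_{ij}<0,\\ \alpha_{ij}\,t_+&\text{otherwise.}\end{cases}$$

Run $\mathrm{Probe}(\tilde X,Y,w_j)$ for each $F_j$. If some probe returns PROGRESS, update that one unit and return PROGRESS. If all return SUCCESS, replace each probed $w_j$ by its returned point and return SUCCESS. Otherwise return FAIL.

The PROGRESS outcome in (iii) is valid. Indeed, $\ell_{ij}(t)\ge\alpha_{ij}t_+$, with equality at $t=u_i(\tilde X,w_j)$. Replacing $w_j$ by $w$ changes each network output by at most $P^2\|w-w_j\|$. By the descent lemma for the $\psi_i$, the change in $\mathcal L(\tilde X,\cdot)$ is at most $F_j(\tilde X,w)-F_j(\tilde X,w_j)$.

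**Step 3 (probability).** Each $F_j$ is an $N$-model of type (c1). Its nonconvex losses have the form $\frac12\alpha_{ij}t-\frac12|\alpha_{ij}||t|$ with $|\alpha_{ij}|\ge\varepsilon_1$.

A probed unit has $2\varepsilon_1\le\|w_j\|\le N$, since case (ii) did not apply. If $\|\theta_j\|<1/N$, then

$$|u_i(\tilde X,w_j)|\ge2\varepsilon_1-\frac{1+P}{N}>\frac1{2N}\quad\text{for all }i,$$

so $J=\emptyset$. Thus Lemma 5.2 applies to every probe, and the procedure returns FAIL with probability at most $m/N$.

Apply Lemma 5.3 with $\Psi=\mathcal L$ and $\mathrm{Init}\equiv\omega^0$. Outside an event of probability $(m+2)/N\le\delta$, the final call succeeds whenever $\|X\|_\infty\le R$. The algorithm solves at most $mKL$ QPs.

**Step 4 (stationarity).** Let $\omega$ be the final center and $\hat\omega=(v_j,\hat w_j)_j$ the output. Lemma 5.1(a) gives $\|\hat\omega-\omega\|+\|X-\tilde X\|_1\le\varepsilon_1$. Consequently,

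$$\|\nabla_v\mathcal L(X,\hat\omega)\|\le2P\varepsilon_1,\qquad|\pi_i(X,\hat\omega)-\pi_i(\tilde X,\omega)|\le P\varepsilon_1,$$

and $\mathcal L(X,\hat\omega)\le\mathcal L(X,\omega^0)+2P\varepsilon_1\le\mathcal L(X,\omega^0)+\varepsilon$.

Let $\chi(t;q)$ be the directional derivative of $t\mapsto t_+$ at $t$ in direction $q$. For $p=(p_v,p_1,\dots,p_m)$, the chain rule for directional derivatives gives

$$\mathcal L'(X,\hat\omega;p)=\langle\nabla_v\mathcal L(X,\hat\omega),p_v\rangle+\sum_jD_j,$$

$$D_j=c\langle\hat w_j,p_j\rangle+\sum_i\pi_i(X,\hat\omega)\,v_j\,\chi\big(u_i(X,\hat w_j);z_i^\top p_j\big).$$

A unit that was not probed has $|v_j|<3\varepsilon_1$ and $\|\hat w_j\|<4\varepsilon_1$. So $|D_j|\le(4P+3P^3)\varepsilon_1\|p_j\|$.

For a probed unit, the certificate gives $F_j'(X,\hat w_j;p_j)\ge0$. This derivative differs from $D_j$ through the proximal term, the change in the $\pi_i$, and the linearized losses. These contribute at most $P^6\varepsilon_1\|p_j\|$, $P^4\varepsilon_1\|p_j\|$, and $P^2\varepsilon_1\|p_j\|$, respectively.

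In both cases $D_j\ge-3P^6\varepsilon_1\|p_j\|$. Hence

$$\mathcal L'(X,\hat\omega;p)\ge-3(m+1)P^6\varepsilon_1\|p\|\ge-\varepsilon\|p\|.\qquad\square$$

## D Proof of Proposition 4.1

Take a Max-Cut instance with vertices $1,\dots,d$, edge set $E$, and integer threshold $1\le k\le|E|$. Define

$$H(\theta,b)=2d\sum_{j}(|\theta_j|-|b|)_+-2\sum_{ij\in E}(|\theta_i-\theta_j|-|b|)_++(2k-1)|b|.$$

If some cut has at least $k$ edges, its sign vector $\theta$ satisfies $H(\theta,1)\le-1$.

Suppose instead that all cuts have at most $k-1$ edges. On the box $\|\theta\|_\infty\le|b|$, the sum over $E$ is convex in $\theta$. It is maximized at a vertex, and so is at most $(k-1)|b|$. Clipping a general $\theta$ to this box changes that sum by at most $(d-1)\sum_j(|\theta_j|-|b|)_+$. Therefore

$$H(w)\ge2\sum_j(|\theta_j|-|b|)_++|b|\ge\|w\|_\infty.$$

The identity $2(|t|-|b|)_+=|t+b|+|-t+b|-2|b|$ lets us write

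$$H(w)=\sum_{i=1}^n\varsigma_i\,|\bar x_i^\top\theta+b|.$$

Here $n=O(d^2)$, each $\varsigma_i$ is $\pm1$, and each $\bar x_i\in\{-1,0,1\}^d$ has at most two nonzero entries. Take $\ell_i(t)=|t|$ when $\varsigma_i=1$, and $\ell_i(t)=(22n-|t|)_+$ otherwise. With $r(w)=\frac12\|w\|^2$, this is a model as in Theorem 3.1 with $M=O(d^2)$.

Let $\sigma=1/(20nd)$. By Markov's inequality, $\|X-\bar X\|_1\le1/2$ with probability at least $0.9$, also after rounding to a mesh below $\sigma/5$. Assume this event. Then $H_X(w)=\sum_i\varsigma_i|u_i(X,w)|$ differs from $H(w)$ by at most $\|w\|_\infty/2$.

Moreover $|u_i(X,w)|\le3\|w\|$, so $F(X,w)-F(X,0)\ge\frac12\|w\|^2-3n\|w\|$. The sublevel set $\{w:F(X,w)\le F(X,0)+1\}$ therefore lies in the ball of radius $7n$. On a neighborhood of that ball,

$$F(X,w)=F(X,0)+\tfrac12\|w\|^2+H_X(w).$$

If a cut of size $k$ exists, then $H_X$ takes a negative value, and $0$ is not a local minimizer. If none exists, then $H_X>0$ away from $0$. The direction $-w$ is then a descent direction at every nonzero point $w$ of the sublevel set, so $0$ is its only local minimizer.

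Testing whether the algorithm returns $0$ thus decides Max-Cut with probability at least $0.8$. □
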